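# Minty variational inequalities and increase along rays: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a nonempty subset of a real linear space and $f:K\to\mathbb R$. Crespi, Ginchev and Rocca proved that, for radially lower semicontinuous $f$, a point of the kernel of $K$ solves the Minty variational inequality with the lower Dini derivative exactly when $f$ increases along the rays starting at that point. We obtain this theorem from the definitions by taking the least element of one set of real numbers. Neither the Weierstrass theorem nor a mean value inequality is used. The proof needs no assumption on $K$, and it needs semicontinuity from one side only, a condition which is also necessary. When the extension of $f$ by $+\infty$ is lower semicontinuous on every ray, a few more lines show that the solutions form a convex, radially closed set of global minimizers.

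**Key words:** Minty variational inequality, Dini derivative, Increase along rays, Star-shaped sets, Quasi-convex functions.

**Math. Subject Classification:** 49J40, 49J52, 90C30.

## 1 Introduction

Variational inequalities express equilibrium and optimality by first-order conditions [1]. In the form due to Minty [2], the derivative is evaluated at every feasible point, in the direction of the unknown. A single solution therefore carries information on the global shape of the function.

In what follows $\mathbf E$ is a real linear space, $K\subseteq\mathbf E$ is nonempty and $f:K\to\mathbb R$. The function $\bar f$ equals $f$ on $K$ and $+\infty$ elsewhere. For $x\in K$ and $d\in\mathbf E$, the lower Dini derivative is

$$f'_-(x,d):=\liminf_{s\to+0}\frac{\bar f(x+sd)-f(x)}{s}.\tag{1}$$

We write $SOL$ for the set of points $x^*\in K$ satisfying the generalized Minty variational inequality

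$$GMVI(f',K)\qquad\qquad f'_-(x,\,x^*-x)\le0\quad\text{for all }x\in K,$$

and $GM(f,K)$ for the set of global minimizers of $f$ on $K$.

The main theorem of Crespi, Ginchev and Rocca [3, Theorems 2.1 and 3.1], whose first form comes from [4], concerns radially lower semicontinuous (for short, l.s.c.) functions. It identifies the solutions with the points from which $f$ increases along rays. From it they derive the structure of $SOL$ [3, Theorems 3.2 and 3.3]. The shortest proofs of the equivalence known to us are that of Lassonde [5, Proposition 1.1], based on a mean value inequality [6], and the direct one of Matos Ascona et al. [7, Lemma 7 and Proposition 8]. In recent work, increase along rays is also called star quasiconvexity [8].

The proofs in [3], [5, 6] and [7] all minimize an auxiliary function by the Weierstrass theorem and then convert minimality into an estimate of a Dini derivative. Section 2 gives a proof without these two steps, under weaker hypotheses. Section 3 deduces the structure of $SOL$. Section 4 compares the proofs, and Section 5 treats quasi-convex functions.

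The two devices we use are classical. Taking the extreme point at which an inequality with linear slack holds is the method of Dini's monotonicity theorem; see Saks [9, Chapter VI], Dieudonné [10, (8.5.1)] and, for continuous functions, [11, Lemma 2.1]. One-sided semicontinuity conditions occur already in Zygmund's version of that theorem, also in [9, Chapter VI]. The triangle argument in Section 3 is the usual proof of Brunn's theorem [12] that the kernel of a set is convex. Our contribution is the shorter route to the results of [3] which these devices give. No cited result is used in the proofs.

## 2 Solutions and increase along rays

Given $x^*,x\in\mathbf E$, we put $x(t):=(1-t)x^*+tx$.

**Definition 2.1** The *kernel* of $A\subseteq\mathbf E$, written $\ker A$, consists of the points $u\in A$ with $[u,x]\subseteq A$ for every $x\in A$. We call $A$ *star-shaped* if it is empty or has nonempty kernel.

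**Definition 2.2** We write $\bar f\in IAR(\mathbf E,x^*)$ if $t\mapsto\bar f(x(t))$ is nondecreasing on $[0,+\infty)$ for every $x\in\mathbf E$. For $x^*\in\ker K$, we write $f\in IAR(K,x^*)$ if each of these functions is nondecreasing on $\{t\ge0:x(t)\in K\}$.

Of two points on a ray starting at $x^*$, the nearer lies on the segment from $x^*$ to the farther. Hence $\bar f\in IAR(\mathbf E,x^*)$ can be written, as in [5], in the form

$$\bar f(z)\le f(x)\quad\text{for all }x\in K\text{ and }z\in[x^*,x].\tag{2}$$

This inequality forces $z\in K$. So (2) is also equivalent to the pair of conditions $x^*\in\ker K$ and $f\in IAR(K,x^*)$.

**Definition 2.3** For $x^*\in\ker K$, we write $f\in RLSC(K,x^*)$ if $t\mapsto f(x(t))$ is l.s.c. on $[0,1]$ for every $x\in K$. We write $\bar f\in RLSC$ if $r\mapsto\bar f(p+rd)$ is l.s.c. on $[0,+\infty)$ for all $p,d\in\mathbf E$.

These are the semicontinuity hypotheses of [3]. Each implies lower semicontinuity from the right:

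$$\bar f(x(c))\le\liminf_{t\to c+0}\bar f(x(t))\quad\text{for all }x\in K\text{ and }0\le c<1.\tag{3}$$

**Theorem 2.1** *A point $x^*\in\mathbf E$ satisfies (2) if and only if it satisfies both (3) and the inequalities $GMVI(f',K)$.*

**Proof** Assume (2). For $0<s\le1$ the quotients defining $f'_-(x,x^*-x)$ are nonpositive, which gives $GMVI(f',K)$. Condition (3) holds because $t\mapsto\bar f(x(t))$ is nondecreasing.

Conversely, fix $x\in K$, $a\in[0,1]$ and $\varepsilon>0$. The set

$$T:=\{t\in[a,1]:\ \bar f(x(t))\le f(x)+\varepsilon(1-t)\}$$

contains $1$, and by (3) it contains its infimum $c$. In particular $y:=x(c)\in K$.

Suppose $c>a$. Then $f'_-(y,x^*-y)\le0<\varepsilon c$. Since $y+s(x^*-y)=x(c-cs)$, definition (1) provides arbitrarily small $s>0$ with

$$\bar f(x(c-cs))\le f(y)+\varepsilon cs\le f(x)+\varepsilon\bigl(1-(c-cs)\bigr).$$

For small such $s$ we get $c-cs\in T$, although $c=\min T$. Hence $c=a$ and $\bar f(x(a))\le f(x)+\varepsilon$. As $\varepsilon>0$ is arbitrary, (2) follows. $\square$

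For $x^*\in\ker K$, Theorem 2.1 contains both implications of [3, Theorem 2.1]. A solution with $f\in RLSC(K,x^*)$ has $f\in IAR(K,x^*)$, and $f\in IAR(K,x^*)$ makes $x^*$ a solution with no semicontinuity assumed.

The next statement contains [3, Theorems 2.2 and 2.3]. We put $\mathrm{lev}_\lambda f:=\{x\in K:f(x)\le\lambda\}$.

**Corollary 2.1** *If $x^*\in SOL$ satisfies (3), then $x^*$ is a global minimizer. It lies in the kernels of $K$, of every nonempty level set, and of $GM(f,K)$. In particular all these sets are star-shaped.*

**Proof** By Theorem 2.1 we have (2). The choice $z=x^*$ gives minimality. By (2), the segment $[x^*,x]$ lies in $K$ when $x\in K$, and in $\mathrm{lev}_\lambda f$ when $x\in\mathrm{lev}_\lambda f$. Finally, $GM(f,K)=\mathrm{lev}_{f(x^*)}f$. $\square$

The following example shows that (3) cannot be omitted and is strictly weaker than radial lower semicontinuity.

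**Example 2.1** Let $K=\mathbb R$, with $f(x)=0$ for $|x|<1$ and $f(x)=1$ otherwise. Every Dini derivative is $0$ or $-\infty$, so $SOL=\mathbb R$. Because of the jumps at $\pm1$, no $x^*$ has $f\in RLSC(K,x^*)$. Condition (3) holds exactly for $|x^*|<1$, and these are the points from which $f$ increases along rays.

## 3 The solution set and star-shapedness

Section 3 of [3] is phrased for an extended problem $GMVI(\bar f',\mathbf E)$. There $x^*$ ranges over $\mathbf E$, and the inequality is imposed also at each $x\notin K$ for which $x+s(x^*-x)\in K$ for arbitrarily small $s>0$. At such $x$ the derivative is $-\infty$, so the added inequalities always hold. Moreover, (2) implies $x^*\in K$.

Thus, when $\bar f\in RLSC$, Theorem 2.1 shows that both problems have the same solution set, namely

$$SOL=\{x^*\in\mathbf E:\ x^*\text{ satisfies (2)}\}.\tag{4}$$

A point satisfying (2) solves both problems even if $\bar f\notin RLSC$. This is [3, Theorem 3.1], without the closedness assumption on $K$ made there.

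**Definition 3.1** A set $A\subseteq\mathbf E$ is *radially closed* if $\{r\ge0:p+rd\in A\}$ is closed for all $p,d\in\mathbf E$.

The next theorem contains [3, Theorems 3.2 and 3.3], again with no closedness assumption on $K$.

**Theorem 3.1** *Let $\bar f\in RLSC$. Then $SOL$ is convex and radially closed. Each of its points lies in the kernels of $K$, of every nonempty level set, and of $GM(f,K)$. If $\mathbf E$ is a topological vector space and $\bar f$ is l.s.c., the same conclusions hold and $SOL$ is closed.*

**Proof** The assertion on kernels is Corollary 2.1.

Let $u,v\in SOL$ and $w\in[u,v]$. Take $x\in K$ and $z\in[w,x]$. Then $z$ belongs to the convex hull of $\{u,v,x\}$, so $z\in[u,y]$ for some $y\in[v,x]$. Condition (2) for $v$ gives $y\in K$ and $f(y)\le f(x)$. Condition (2) for $u$ then gives

$$\bar f(z)\le f(y)\le f(x).$$

Hence $w$ satisfies (2), and $SOL$ is convex.

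Next, (4) can be written as

$$SOL=\bigcap_{x\in K}\ \bigcap_{0\le t\le1}\bigl\{u\in\mathbf E:\ \bar f((1-t)u+tx)\le f(x)\bigr\}.$$

For $u=p+rd$, the argument of $\bar f$ is $\bigl((1-t)p+tx\bigr)+r(1-t)d$. Since $\bar f\in RLSC$, every set in the intersection is radially closed, and so is $SOL$.

In a topological vector space, the maps $r\mapsto p+rd$ and $u\mapsto(1-t)u+tx$ are continuous. If $\bar f$ is l.s.c., the first fact gives $\bar f\in RLSC$, and the second shows that every set in the intersection is closed. $\square$

## 4 Comparison with the earlier proofs

For the implication from $GMVI(f',K)$ to (2), the earlier proofs proceed as follows.

- In [3] a chord is subtracted from $f$, and the difference is minimized by the Weierstrass theorem. The minimizer is moved away from one endpoint, and the Dini derivative of the difference is computed and rescaled. Infinite values need a second argument, which uses the radial closedness of $K$ to show that a ray cannot re-enter $K$.
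- In [5], for l.s.c. functions on Banach spaces, the mean value inequality is applied and the direction is rescaled. The minimization is contained in the proof of that inequality [6, Lemma 3.1].
- In [7], for radially l.s.c. functions on normed spaces, a slope is chosen according to whether a value is finite or infinite. The tilted function is minimized, an endpoint is excluded, and the one-variable derivative is transferred to $f$. The point $x^*$ itself is reached by a further limit. (We refer to the case of modulus zero; [7] also treats positive moduli.)

Like ours, the proofs in [5] and [7] allow infinite values without a closed domain. They are already short, so the saving in length over them is modest. The gain is that fewer tools are needed. The Weierstrass theorem for extended-valued l.s.c. functions is replaced by the existence of $\inf T$, and the Minty inequality is used once, in the form in which it is given. This is also why (3) suffices. The Weierstrass theorem fails under semicontinuity from the right, as is shown by the function equal to $-t$ on $[0,1)$ and to $0$ at $t=1$.

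The saving is larger for the solution set. In [3] convexity is obtained by calculating the intersection of two auxiliary rays, and the two closedness statements by separate arguments with sequences. Here convexity is (2) applied twice, and both closedness statements are read from one formula.

**Remark 4.1** The appeal to completeness made in taking $\inf T$ cannot be avoided, because the theorem is false over $\mathbb Q$. On $[0,1]\cap\mathbb Q$, let $f(t)=1$ for $t<1/\sqrt2$ and $f(t)=0$ otherwise. This function is locally constant, so it is continuous and satisfies the Minty inequality with $x^*=0$. Yet $f(0)>f(1)$.

## 5 Quasi-convex functions

The function $\bar f$ is *quasi-convex* if $\bar f(z)\le\max\{\bar f(u),\bar f(v)\}$ whenever $z\in[u,v]$. The last theorem of [3], Theorem 5.1 there, also follows at once.

**Theorem 5.1** *If $\bar f\in RLSC$ is quasi-convex, then $SOL=\ker GM(f,K)=GM(f,K)$.*

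**Proof** Corollary 2.1 gives $SOL\subseteq\ker GM(f,K)\subseteq GM(f,K)$. If $x^*\in GM(f,K)$, $x\in K$ and $z\in[x^*,x]$, then $\bar f(z)\le\max\{f(x^*),f(x)\}=f(x)$. So $x^*$ satisfies (2) and belongs to $SOL$. $\square$
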